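# A short proof of strong convergence for Tikhonov-regularized monotone evolution equations with a parameter of bounded variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a maximal monotone operator on a real Hilbert space with $A^{-1}(0)\neq\emptyset$, and let $\varepsilon(t)\geqslant0$ have bounded variation, tend to $0$ and satisfy $\int_0^\infty\varepsilon(t)\,dt=\infty$. Cominetti, Peypouquet and Sorin proved that strong solutions of $-\dot u(t)\in A(u(t))+\varepsilon(t)u(t)$ converge in norm to the least-norm zero of $A$. We give a short proof that requires no estimate of the velocity. A single inequality is integrated twice. The first integration bounds $u(t)$ in terms of a weighted average of the trajectory, and the second shows that the weak cluster points of this average are zeros of $A$. The method also recovers their strong convergence theorem for convex subdifferentials, where $\varepsilon$ need only be locally integrable instead of having bounded variation.

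*Keywords:* Maximal monotone operators; Tikhonov regularization; Ergodic averages

## 1. Introduction

This note concerns the long-time behavior of the inclusion

$$-\dot u(t)\in A\big(u(t)\big)+\varepsilon(t)u(t);\qquad u(0)=x_0,\tag{D}$$

in a real Hilbert space $\mathcal H$. Here $A:\mathcal H\to2^{\mathcal H}$ is maximal monotone, $S=A^{-1}(0)$ is nonempty, and $\varepsilon:[0,\infty)\to[0,\infty)$ is locally integrable. As in [8], we take as given a *strong solution* $u$: it is absolutely continuous on bounded intervals and satisfies (D) almost everywhere. Since $A$ is maximal monotone,

$$\bar x\in S\iff\langle y,\bar x-x\rangle\leqslant0\ \text{ whenever }y\in A(x).\tag{1}$$

In particular $S$ is closed and convex, and it has an element of least norm $x^*$.

When $\varepsilon\equiv0$ the trajectory may turn around $S$ forever, although its time averages converge weakly to a point of $S$ by the theorem of Baillon and Brézis [2]. A parameter with $\varepsilon(t)\to0$ and $\int_0^\infty\varepsilon(t)\,dt=\infty$ can force the trajectory itself to converge strongly to $x^*$. Reich [9] obtained this for non-increasing $\varepsilon$. Cominetti, Peypouquet and Sorin extended it to parameters of bounded variation [8, Theorem 9] and showed by an example that this hypothesis cannot simply be omitted. The discrete counterpart is Wittmann's theorem on Halpern's iteration [10].

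The proofs of [8, Theorem 9] known to us first establish that $\dot u(t)\to0$, and this is where most of the work lies. In [8] one compares $u(t+\delta)$ with $u(t)$, lets $\delta\to0$ in the resulting integral inequality, and applies Gronwall's inequality to the squared velocity. The closedness of the graph of $A$ and a further Gronwall-type lemma then give the conclusion. Boţ and Nguyen [5] obtain the velocity estimate more directly by differentiating $t\mapsto A(u(t))$. For this they assume that $A$ is single-valued and continuous, that this map is locally absolutely continuous, and that $\varepsilon$ is positive and $C^1$. See also [3] for Lipschitz operators and [4] for flows of probability measures.

Our observation is that the velocity estimate can be left out. Strong convergence of $u$ follows from weak information on a suitable *average* of $u$, and the Baillon–Brézis argument supplies that information after one integration by parts. Section 2 proves [8, Theorem 9] in this way, for every maximal monotone $A$ with a zero and with jumps of $\varepsilon$ allowed (Theorem 3). The only property of $A$ used beyond monotonicity is (1). Section 3 applies the same average to $A=\partial f$ and recovers [8, Theorem 2(i)] (Theorem 4). Integrable parameters are not considered.

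## 2. Averaged Tikhonov dynamics for maximal monotone maps

Define a weight and the corresponding average of the trajectory by

$$w(t)=\exp\left(\int_0^t\varepsilon(\tau)\,d\tau\right),\qquad v(t)=\frac1{w(t)}\int_0^t\dot w(\tau)u(\tau)\,d\tau.$$

Thus $\dot w=\varepsilon w\geqslant0$ and $\int_0^t\dot w=w(t)-1$. For $x\in\mathcal H$ put $\varphi_x(t)=|u(t)-x|^2-|x|^2$.

**Lemma 1.** *If $y\in A(x)$ then, almost everywhere,*

$$\frac{d}{dt}(w\varphi_x)+\dot w|u|^2\leqslant2w\langle y,x-u\rangle.\tag{2}$$

**Proof.** We have $\dot\varphi_x=2\langle\dot u,u-x\rangle$ and $\varphi_x+|u|^2=2\langle u,u-x\rangle$. Hence the left side of (2) equals $2w\langle\dot u+\varepsilon u,u-x\rangle$. Since $-\dot u-\varepsilon u\in A(u)$, the inequality is the monotonicity of $A$. $\square$

Integrating (2) with $(x,y)=(x^*,0)$ reduces the problem to a property of $v$.

**Proposition 2.** *The trajectory $u$ is bounded. If $\int_0^\infty\varepsilon(t)\,dt=\infty$ and*

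$$\limsup_{t\to\infty}\,\langle y,v(t)-x\rangle\leqslant0\quad\text{whenever }y\in A(x),\tag{3}$$

*then $u(t)\to x^*$ strongly.*

**Proof.** By (2) we have $w(t)\varphi_{x^*}(t)+\int_0^t\dot w|u|^2\leqslant\varphi_{x^*}(0)$, while the Cauchy–Schwarz inequality gives $w(t)|v(t)|^2\leqslant\int_0^t\dot w|u|^2$. Therefore

$$|u(t)-x^*|^2+|v(t)|^2\leqslant|x^*|^2+\frac{\varphi_{x^*}(0)}{w(t)},\tag{4}$$

so $u$ and $v$ are bounded. If (3) holds, then by (1) every weak cluster point of $v(t)$ as $t\to\infty$ lies in $S$, and so has norm at least $|x^*|$. By weak compactness and weak lower semicontinuity of the norm, $\liminf_{t\to\infty}|v(t)|\geqslant|x^*|$. Since $w(t)\to\infty$, (4) yields $u(t)\to x^*$. $\square$

To check (3) we integrate (2) again, this time against $\varepsilon$.

**Theorem 3** (Cominetti, Peypouquet and Sorin). *Let $A$ be maximal monotone with $S\neq\emptyset$, and let $u$ be a strong solution of (D). Suppose that $\varepsilon\geqslant0$ has bounded variation on $[0,\infty)$, that $\varepsilon(t)\to0$ as $t\to\infty$, and that $\int_0^\infty\varepsilon(t)\,dt=\infty$. Then $u(t)\to x^*$ strongly.*

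**Proof.** Changing $\varepsilon$ on a countable set, we may take it right-continuous, so that $d\varepsilon$ is a finite signed measure. Let $y\in A(x)$. Drop the nonnegative term $\dot w|u|^2$ from (2), multiply by $\varepsilon$ and integrate by parts:

$$2\int_0^t\dot w\,\langle y,u-x\rangle\,d\tau\leqslant-\int_0^t\varepsilon\,\frac{d}{d\tau}(w\varphi_x)\,d\tau=\varepsilon(0)\varphi_x(0)-\varepsilon(t)w(t)\varphi_x(t)+\int_{(0,t]}w\varphi_x\,d\varepsilon.$$

Division by $w(t)$ gives

$$2\langle y,v(t)-x\rangle\leqslant\frac{\varepsilon(0)\varphi_x(0)-2\langle y,x\rangle}{w(t)}-\varepsilon(t)\varphi_x(t)+\int_{(0,t]}\frac{w(\tau)}{w(t)}\,\varphi_x(\tau)\,d\varepsilon(\tau).\tag{5}$$

The function $\varphi_x$ is bounded by Proposition 2, and each of the three hypotheses on $\varepsilon$ disposes of one term on the right. The first term tends to $0$ because $w(t)\to\infty$, and the second because $\varepsilon(t)\to0$. The third tends to $0$ by dominated convergence for the finite measure $|d\varepsilon|$, since $w(\tau)/w(t)\leqslant1$ for $\tau\leqslant t$ and this ratio tends to $0$ for each fixed $\tau$. Thus (3) holds, and Proposition 2 applies. $\square$

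**Remark.** In [8, Theorem 9] bounded variation is written as $\int_0^\infty|\dot\varepsilon(t)|\,dt<\infty$. For locally absolutely continuous $\varepsilon$, one reads $d\varepsilon=\dot\varepsilon\,d\tau$ above and the integration by parts is the ordinary one.

**Remark.** The case $y=0$ of (2) is the inequality in the proof of [8, Proposition 6], multiplied by its integrating factor. Proposition 2 is modeled on that result, with the cluster points of $v$ in place of those of $u$. The device of averaging the monotonicity inequality and then invoking (1) comes from the Baillon–Brézis theorem [2]; see the proof of [1, Theorem 2.1] for a non-autonomous version. Averages with general, slowly varying weights appear in the ergodic theorem of Brézis and Browder [7]. Those results conclude with weak convergence of averages. What we have not seen elsewhere is the combination of (4) and (5), which turns the ergodic argument into a proof of strong convergence of the trajectory. Unlike the arguments of [5,8], it gives no information on $\dot u$.

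**Remark.** For $\varepsilon$ of locally bounded variation, finiteness of the total variation was needed only to ensure that

$$\frac1{w(t)}\int_{(0,t]}w\,|d\varepsilon|\to0.$$

The same quantity controls the velocity in [5, Proposition 2.6]. If $\varepsilon$ is positive and $C^1$, it equals $w(t)^{-1}\int_0^t\dot w\,|\dot\varepsilon|/\varepsilon$, which tends to $0$ when $\dot\varepsilon/\varepsilon\to0$ and $w\to\infty$. So, with the other hypotheses of Theorem 3 unchanged, the proof also covers this alternative condition from [5, Theorem 2.7].

## 3. Averaged Tikhonov dynamics in convex minimization

Let $f:\mathcal H\to\mathbb R\cup\{\infty\}$ be proper, convex and lower semicontinuous, and suppose that it attains its minimum. Then $A=\partial f$ is maximal monotone [6] and $S=\operatorname{argmin}f$. In this setting the subgradient inequality replaces the integration by parts, so no bound on the variation of $\varepsilon$ is needed.

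**Theorem 4** (Cominetti, Peypouquet and Sorin). *Let $u$ be a strong solution of (D) with $A=\partial f$ as above. Suppose that $\varepsilon\geqslant0$ is locally integrable, that $\varepsilon(t)\to0$ as $t\to\infty$, and that $\int_0^\infty\varepsilon(t)\,dt=\infty$. Then $u(t)\to x^*$ strongly.*

**Proof.** After moving the origin of time we may assume that $\varepsilon$ is bounded. Put $g(t)=f(u(t))-\min f\geqslant0$. The subgradient inequality at $u(t)$ gives $\langle\dot u+\varepsilon u,u-x^*\rangle\leqslant-g$ almost everywhere, so the identity in the proof of Lemma 1 yields $\frac{d}{dt}(w\varphi_{x^*})\leqslant-2wg$. With $C=\sup|\varphi_{x^*}|$, which is finite by Proposition 2, we obtain

$$\int_0^twg\,d\tau\leqslant Cw(t)\quad\text{for all }t\geqslant0.$$

If $y\in\partial f(x)$, then $\langle y,u-x\rangle\leqslant f(u)-f(x)\leqslant g$. Hence, for $0\leqslant s\leqslant t$,

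$$\langle y,v(t)-x\rangle+\frac{\langle y,x\rangle}{w(t)}\leqslant\frac1{w(t)}\int_0^t\varepsilon wg\,d\tau\leqslant\frac1{w(t)}\int_0^s\varepsilon wg\,d\tau+C\sup_{\tau\geqslant s}\varepsilon(\tau).$$

Letting $t\to\infty$ and then $s\to\infty$ proves (3), and Proposition 2 applies. $\square$

**Remark.** The original proof of [8, Theorem 2(i)] is also short, and rests on the convergence of the minimizers of $f+\frac\varepsilon2|\cdot|^2$ as $\varepsilon\to0^+$. The argument above is included to show that both strong convergence theorems follow from Proposition 2.
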